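# A Short Convergence Proof for Federated Pruning in Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated learning (HFL) with model pruning lets devices train sub-models, which edge servers average weight by weight. Liu, Wang, Deng, and Nallanathan bounded the mean squared gradient of this scheme through four auxiliary lemmas. In this paper, we derive a stronger bound from one bias estimate, using elementary inequalities. The proof covers every learning rate and needs no bound on the gradient variance. One coefficient in their printed theorem differs from the one that their derivation produces. We prove the theorem with the derived coefficient for all parameter values. We also prove the printed version in the range where it is true, and give counterexamples outside that range. These examples show that our pruning coefficient is optimal as the learning rate tends to zero.

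## I. Introduction

In HFL, devices report to nearby edge servers, and a cloud server periodically combines the edge models. Pruning lowers the computation and uplink load of the devices. However, it also biases the updates, because gradients are evaluated at pruned models and different weights are averaged over different devices.

Liu *et al.* [1, Theorem 1] quantified this effect by a convergence bound that is linear in the pruning ratios, and used it to allocate wireless resources. Their proof has separate lemmas for the local drift, the gradient error, the mini-batch noise, and the length of a global step. The last of these splits each stochastic gradient into three parts.

Most of this work can be avoided. Edge aggregation is an averaging operator, so the second-moment assumption bounds each aggregated step directly. It then remains to estimate one bias, whose parts simply add in the root-mean-square norm. This paper makes three contributions.

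- We give a short, self-contained proof of the convergence theorem of [1], with no noise lemma and no splitting of the global step. The proof includes the drift of the edge models, which the argument of [1] leaves out.
- The resulting bound is stronger. Three of the four terms in the constant $H_1$ of [1] disappear, and the remaining one is divided by the number of weights.
- We show that the printed constant $H_2$ of [1] needs a correction, and determine exactly when the printed version is valid.

Section II reviews earlier analyses, and Section III defines the algorithm. Section IV states the bound, Section V shows its tightness, and Section VI concludes. The proofs are in the appendices.

## II. Related Works

### A. Federated Learning with Pruning

The closest predecessor of [1] is the single-server analysis of Zhou *et al.* [2], which introduced the minimum number of devices that retain a weight. Our weight-by-weight use of Jensen's inequality in (13) comes from this line of work; see [1, (45)]. Ma *et al.* [3] analyzed the same aggregation rule with one server, using separate drift, variance, and heterogeneity lemmas and a restricted learning rate. Pervej *et al.* [4] studied pruning in a deeper hierarchy with a different aggregation rule, using one lemma per tier. Neither [3] nor [4] states the bound considered here.

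### B. Local and Biased Stochastic Gradient Descent

Bounding drift by the number of steps times a gradient bound is standard for local stochastic gradient descent (SGD) [5], [6]. Our descent step is the usual one for biased SGD, as in Ajalloeian and Stich [7]. Shulgin and Richtárik [8] showed on quadratic problems that sub-model training can leave a residual error, and our examples are of the same kind. These techniques are not new. Our contribution is the reduction of the hierarchical analysis to the single estimate (17), together with the resulting sharp coefficient.

## III. System Model

We use the learning process of [1]. The $N$ devices are partitioned into sets $\mathcal S_1,\dots,\mathcal S_K$, one per edge server. The model has $W$ weights, indexed by a superscript $j$. Each global round $q=1,\dots,Q$ contains $E$ edge rounds, and each edge round contains $T$ local iterations with learning rate $\eta>0$.

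*Step 1. Broadcast.* Every edge server starts from the cloud model, so $\mathbf w_k^{q,1}=\mathbf w_G^q$.

*Step 2. Local Updating.* At the start of edge round $e$, device $n\in\mathcal S_k$ chooses a mask $\mathbf m_n^{q,e}\in\{0,1\}^W$ with prescribed pruning ratio $\rho_{n,e}$. The mask may depend arbitrarily on the past. For $t=0,\dots,T-1$, the device computes

$$
\mathbf w_n^{q,e,0}=\mathbf w_k^{q,e}\odot\mathbf m_n^{q,e},\qquad
\mathbf w_n^{q,e,t+1}=\mathbf w_n^{q,e,t}-\eta\,\mathbf g_n^{q,e,t}\odot\mathbf m_n^{q,e},
\tag{1}
$$

where $\mathbf g_n^{q,e,t}$ is a mini-batch gradient of its loss $F_n$ at $\mathbf w_n^{q,e,t}$.

*Step 3. Edge Aggregation.* Let $\mathcal N_{k,q,e}^j\subseteq\mathcal S_k$ be the set of devices that retain weight $j$. Then

$$
w_k^{q,e+1,j}=\frac1{|\mathcal N_{k,q,e}^j|}\sum_{n\in\mathcal N_{k,q,e}^j}w_n^{q,e,T,j}.
\tag{2}
$$

As in [1], every such set has at least $\Gamma^*\ge1$ elements.

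*Step 4. Cloud Aggregation.* After $E$ edge rounds,

$$
\mathbf w_G^{q+1}=\frac1K\sum_{k=1}^K\mathbf w_k^{q,E+1}.
\tag{3}
$$

## IV. Convergence Analysis

### A. Assumptions

The theorem of [1] concerns IID data, so all devices have the same expected loss $F_n=F$. Let $\mathbf w^*$ minimize $F$.

**Assumption 1.** (Smoothness) The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** (Pruning-induced Noise) For all $q,e,k$ and $n\in\mathcal S_k$,

$$
\mathbb E\|\mathbf w_k^{q,e}-\mathbf w_k^{q,e}\odot\mathbf m_n^{q,e}\|^2\le\rho_{n,e}D^2.
\tag{4}
$$

**Assumption 3.** (Bounded Gradient) At every local iterate,

$$
\mathbb E\big[\|\mathbf g_n^{q,e,t}\|^2\mid\text{past}\big]\le\phi^2.
\tag{5}
$$

**Assumption 4.** (Unbiased Gradient) At every local iterate,

$$
\mathbb E\big[\mathbf g_n^{q,e,t}\mid\text{past}\big]=\nabla F(\mathbf w_n^{q,e,t}).
\tag{6}
$$

These are the assumptions of [1], with two conventions made explicit. First, the expectations in (5) and (6) are over the fresh mini-batch. Second, the identity $\nabla F_n=\nabla F$ is used in [1, (53)], and Remark 4 shows that it cannot be dropped. In [1], the gradient variance is also assumed to be at most $\hat\sigma^2$. We do not need this.

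### B. Convergence Bound

Write

$$
\Psi=\frac1{QW}\sum_{q=1}^Q\mathbb E\|\nabla F(\mathbf w_G^q)\|^2,\qquad
\Delta=\mathbb E[F(\mathbf w_G^1)-F(\mathbf w^*)],\qquad
R=\sum_{e=1}^E\sum_{n=1}^N\rho_{n,e}.
$$

The bound of [1, Theorem 1] is

$$
\Psi\le\frac{2\Delta}{QW\eta ET}+H_1+H_2R,
\tag{7}
$$

where

$$
H_1=3L\eta TEW\phi^2+\frac{\phi^2N\eta^2T^2L^3+3LW\eta ETN\hat\sigma^2+3WEL^3T^3\eta^3\phi^2N}{\Gamma^*}.
\tag{8}
$$

Two values of $H_2$ occur in [1]:

$$
H_2^{\rm derived}=\frac{2L^2D^2/E+6W\eta L^3D^2T}{\Gamma^*},\qquad
H_2^{\rm printed}=\frac{2EL^2+6W\eta L^3D^2T}{\Gamma^*}.
\tag{9}
$$

The first results from dividing the final inequality of that proof, [1, (58)], by $QW\eta ET/2$. The second appears in the statement, [1, (24)], and seems to be a transcription error.

**Theorem 1:** Under Assumptions 1–4, for every $\eta>0$,

$$
\Psi\le\frac{2\Delta}{QW\eta ET}+3L\eta ET\phi^2+\frac{(1+4L\eta ET)L^2D^2}{WKE\,\Gamma^*}\,R.
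\tag{10}
$$

In particular, (7) always holds with $H_2^{\rm derived}$. It holds with $H_2^{\rm printed}$ whenever $D^2\le2WKE^2$.

*Proof:* See Appendix A.

*Remark 1:* The last step of [1, (53)] treats the gradients at the edge model $\mathbf w_k^{q,e}$ and at the cloud model $\mathbf w_G^q$ as equal. They generally differ when $e>1$. The third term of (16) below accounts for the difference.

## V. Tightness of the Bound

The next result shows that no proof can remove the restriction on $H_2^{\rm printed}$.

**Theorem 2:** Fix positive integers $K,E,T,\Gamma^*$, an integer $W\ge2$, and $L,D>0$. There is an instance satisfying Assumptions 1–4, with exact gradients and $R=KE\Gamma^*$, such that

$$
\Psi=\frac{L^2D^2}{W}=\frac{L^2D^2}{WKE\,\Gamma^*}\,R\qquad\text{for all }\eta\text{ and }Q.
\tag{11}
$$

For this instance, with $\eta=Q^{-1/2}$, the right side of (10) tends to $\Psi$ as $Q\to\infty$. If $D^2>2WKE^2$, then (7) with $H_2^{\rm printed}$ fails for large $Q$.

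*Proof:* See Appendix B.

*Remark 2:* The case $W=1$ is degenerate. Every device that enters the average (2) then keeps the whole model, so the pruning term in (16) vanishes. Hence (10) holds without its last term, and both versions of (7) follow.

*Remark 3:* The printed version also fails when the masks are forced, so no importance rule can repair it. Take $K=E=T=1$, one convolutional weight $x$, one prunable weight $y$, and exact gradients of

$$
F(x,y)=9\sin(x/3)\cos(y/3).
$$

Let two devices have pruning ratios $0$ and $1$, and start at $(0,3\pi)$. Their gradients are $(-3,0)$ and $(3,0)$, so the model never moves and $\Psi=9/2$. The assumptions hold with $L=1$, $\phi=3$, $D=3\pi$, and $\Gamma^*=1$. With $\eta=Q^{-1/2}$, the printed bound tends to $2$.

*Remark 4:* The condition $F_n=F$ cannot be replaced by $F=\frac1N\sum_nF_n$. Take $W=K=E=T=1$, $F_1=0$, and $F_2(w)=18\sin(w/3)$. Start at $w=0$, and let only device 1 retain the weight. The model never moves, so $\Psi=9$. With $L=2$, $D=1$, $\phi=6$, and $\eta=Q^{-1/2}$, the right side of (7) tends to $8$ for either value of $H_2$.

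## VI. Conclusions

Treating edge aggregation as an averaging operator reduces the convergence analysis of HFL with pruning to one bias estimate. The resulting bound implies the theorem of [1] with its derived coefficient, and implies the printed version wherever that version is valid. The resource allocation problem of [1] is unaffected by the correction, since $H_2$ enters it only as a positive multiplier of the objective.

## Appendix A - Proof of Theorem 1

Let $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$, which satisfies the triangle inequality. Set

$$
\tau=\eta ET,\qquad\lambda=L\tau,\qquad G=\sqrt W\phi,\qquad
P_{k,e}=\frac{L^2D^2}{\Gamma^*}\sum_{n\in\mathcal S_k}\rho_{n,e}.
$$

Let $P=L^2D^2R/(KE\Gamma^*)$ be the mean of the $P_{k,e}$. After multiplication by $W$, the claim (10) reads

$$
\frac1Q\sum_{q=1}^Q\|\nabla F(\mathbf w_G^q)\|_{\mathbb E}^2\le\frac{2\Delta}{Q\tau}+3\lambda G^2+(1+4\lambda)P.
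\tag{12}
$$

We may assume $\Delta<\infty$. Fix $q$, omit it from the notation, and put $\mathbf a=\nabla F(\mathbf w_G^q)$. Let $\mathbb E_e$ denote expectation given the history up to and including the choice of masks in edge round $e$.

**Step 1. Averaging.** Fix $k$ and $e$. For vectors $(\mathbf z_n)_{n\in\mathcal S_k}$, let $\mathcal A(\mathbf z_n)$ be the vector whose $j$th entry is the mean of $z_n^j$ over $n\in\mathcal N_{k,e}^j$. The map $\mathcal A$ is linear, and it returns $\mathbf z$ if all $\mathbf z_n$ equal $\mathbf z$. Jensen's inequality gives

$$
\|\mathcal A(\mathbf z_n)\|^2\le\sum_{j=1}^W\frac1{|\mathcal N_{k,e}^j|}\sum_{n\in\mathcal N_{k,e}^j}(z_n^j)^2\le\frac1{\Gamma^*}\sum_{n\in\mathcal S_k}\|\mathbf z_n\|^2.
\tag{13}
$$

Applying $\mathbb E_e$ to the first inequality shows that, for any constant $c\ge0$,

$$
\mathbb E_e\|\mathbf z_n\|^2\le c^2\ \text{ for all }n
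\quad\Longrightarrow\quad
\|\mathcal A(\mathbf z_n)\|_{\mathbb E}\le\sqrt W\,c.
\tag{14}
$$

Define $\mathbf d_{k,e,t}=\mathcal A(\mathbf g_n^{e,t})$ and $\mathbf h_{k,e,t}=\mathcal A(\nabla F(\mathbf w_n^{e,t}))$. By (5), (6), and (14), both have $\|\cdot\|_{\mathbb E}$-norm at most $G$. A device that retains weight $j$ starts from the edge server's value of that weight. Therefore, (1) and (2) give

$$
\mathbf w_k^{e+1}=\mathbf w_k^e-\eta\sum_{t=0}^{T-1}\mathbf d_{k,e,t}.
\tag{15}
$$

**Step 2. Bias.** The bias is the sum of a local drift, a pruning error, and an edge drift:

$$
\mathbf h_{k,e,t}-\mathbf a
=\mathcal A\big(\nabla F(\mathbf w_n^{e,t})-\nabla F(\mathbf w_n^{e,0})\big)
+\mathcal A\big(\nabla F(\mathbf w_n^{e,0})-\nabla F(\mathbf w_k^e)\big)
+\big(\nabla F(\mathbf w_k^e)-\mathbf a\big).
\tag{16}
$$

We bound the $\|\cdot\|_{\mathbb E}$-norm of each term using Assumption 1. The first is at most $L\eta tG$, by (1), (5), and (14). The second is at most $\sqrt{P_{k,e}}$, by (4) and (13). The third is at most $L\eta(e-1)TG$, by (15). Hence

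$$
\|\mathbf h_{k,e,t}-\mathbf a\|_{\mathbb E}\le\frac{(e-1)T+t}{ET}\,\lambda G+\sqrt{P_{k,e}}.
\tag{17}
$$

**Step 3. The case $\lambda\le1$.** Write $\operatorname{avg}$ for the uniform average over $(k,e,t)$. By (3) and (15),

$$
\mathbf w_G^{q+1}=\mathbf w_G^q-\tau\operatorname{avg}\mathbf d_{k,e,t}.
$$

Both $\mathbf a$ and $\mathcal A$ are fixed under $\mathbb E_e$, so (6) gives $\mathbb E\langle\mathbf a,\mathbf d_{k,e,t}\rangle=\mathbb E\langle\mathbf a,\mathbf h_{k,e,t}\rangle$. Smoothness and the inequality $2\langle\mathbf a,\mathbf h\rangle\ge\|\mathbf a\|^2-\|\mathbf h-\mathbf a\|^2$ now yield

$$
\begin{aligned}
\frac2\tau\,\mathbb E\big[F(\mathbf w_G^q)-F(\mathbf w_G^{q+1})\big]
&\ge2\operatorname{avg}\mathbb E\langle\mathbf a,\mathbf h_{k,e,t}\rangle-\lambda G^2\\
&\ge\|\mathbf a\|_{\mathbb E}^2-\operatorname{avg}\big(\lambda G+\sqrt{P_{k,e}}\big)^2-\lambda G^2\\
&\ge\|\mathbf a\|_{\mathbb E}^2-(1+\lambda)(\lambda G^2+P)-\lambda G^2.
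\end{aligned}
\tag{18}
$$

The second line uses (17), and the third uses the Cauchy–Schwarz inequality. Summed over $q$, the left side is at most $2\Delta/\tau$. Since $2+\lambda\le3$, this proves (12).

**Step 4. The case $\lambda>1$.** No descent is needed here. Taking $t=0$ in (17) and using $\|\mathbf h_{k,e,0}\|_{\mathbb E}\le G$ gives

$$
\|\mathbf a\|_{\mathbb E}\le G+\frac{e-1}{E}\lambda G+\sqrt{P_{k,e}}.
$$

Average this over all $k$ and the first $M=\lceil E/\lambda\rceil\le E$ edge rounds. By concavity of the square root,

$$
\|\mathbf a\|_{\mathbb E}\le G+\frac{M-1}{2E}\lambda G+\sqrt{\frac{EP}{M}}\le\frac32G+\sqrt{\lambda P}.
\tag{19}
$$

Since $(x+y)^2\le\frac43x^2+4y^2$, we get $\|\mathbf a\|_{\mathbb E}^2\le3G^2+4\lambda P$ for every $q$. As $\lambda>1$ and $\Delta\ge0$, this proves (12) again.

**Comparison with (7).** The middle term of (10) is at most the first term of $H_1$. The coefficient of $R$ in (10) equals

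$$
\frac1{\Gamma^*}\left(\frac{L^2D^2}{WKE}+\frac{4\eta L^3D^2T}{WK}\right).
$$

The second summand is at most $6W\eta L^3D^2T$. The first is always at most $2L^2D^2/E$, and it is at most $2EL^2$ when $D^2\le2WKE^2$. ∎

## Appendix B - Proof of Theorem 2

Define

$$
\psi(z)=\int_0^{|z|}\max\{0,\min\{s,2D-s\}\}\,ds.
$$

The derivative $\psi'$ is 1-Lipschitz and bounded by $D$ in absolute value. It equals $z$ for $|z|\le D$ and vanishes for $|z|\ge2D$. Denote the first two weights by $x$ and $y$, and let every device use exact gradients of

$$
F(\mathbf w)=L\,\psi\!\left(\frac{x+y}{\sqrt2}\right)-L\,\psi\!\left(\frac{x-y}{\sqrt2}\right).
$$

This function attains its minimum and satisfies Assumptions 1, 3, and 4 with $\phi=\sqrt2LD$. Moreover,

$$
\nabla F(\mathbf w)=L\,(y,x,0,\dots,0)\qquad\text{whenever }\|\mathbf w\|\le D.
\tag{20}
$$

Start from

$$
\mathbf w_G^1=D\big(\sqrt{1/W},\sqrt{1-1/W},0,\dots,0\big),
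$$

and give each edge server $2\Gamma^*$ devices. Half of them retain only the first weight, and have pruning ratio $1-1/W$. The others retain every weight except the first, and have pruning ratio $1/W$. Each weight is retained exactly $\Gamma^*$ times per server, and $R=KE\Gamma^*$. At the initial model, (4) holds with equality.

By (20), the gradient at either pruned model is supported on a weight that the device has removed. Every masked gradient is therefore zero, and the edge and cloud models never change. Thus (4) holds in all rounds, and $\|\nabla F(\mathbf w_G^q)\|^2=L^2D^2$ for all $q$. This proves (11).

Finally, let $\eta=Q^{-1/2}$ and $Q\to\infty$, with any fixed $\hat\sigma>0$. The right side of (10) tends to $L^2D^2/W$. The right side of (7) with $H_2^{\rm printed}$ tends to $2KE^2L^2$, which is smaller than $L^2D^2/W$ exactly when $D^2>2WKE^2$. ∎
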